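# A SHARP SURFACE-ORDER LOWER BOUND FOR ESTIMATING DISTRIBUTION FUNCTIONS IN GERM-GRAIN MODELS WITH INDEPENDENT GRAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A germ-grain model in $\mathbb R^d$, $d\ge2$, is observed in growing dilates $W_n$ of a convex body. The grains are i.i.d., independent of the germs, and their diameter has a finite $d$-th moment. Heinrich and Pawlas showed that a Horvitz-Thompson type estimator of a grain distribution function has the same limit law as in i.i.d. sampling. We determine how far it can be improved under quadratic loss, by finding the exact local minimax coefficient of the next term of the risk, whose relative order is the ratio of surface area to volume of $W_n$. The germ process ranges over the stationary processes of any intensity whose reduced covariance measure has total variation at most $\tau$ and whose third and fourth reduced cumulant measures have finite total variation. The data may consist of the complete grains alone, of these and all germs in $W_n$, or in addition of the visible parts of the cut grains. In each case an estimator that knows $\tau$, but neither the grain law nor the germ law, attains the bound. Given one more moment, the Horvitz-Thompson type estimator is optimal for complete grains and $\tau=0$. If the germs are visible, it is strictly beaten for every germ process of the class, except in a degenerate case that we identify.

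*Keywords:* germ-grain model, minus-sampling, edge correction, Horvitz-Thompson type estimator, deficiency, second-order minimax bound, van Trees inequality

*Mathematics Subject Classification:* Primary 60D05, 62M30; Secondary 60G55, 62C20, 62G30

## 1 Introduction and Preliminaries

Let $d\ge2$ and let

$$\Xi=\bigcup_{i\ge1}(\Xi_i+X_i)$$

be a germ-grain model in $\mathbb R^d$. The germs form a simple stationary point process $\Psi=\sum_i\delta_{X_i}$ of intensity $\lambda\in(0,\infty)$. The grains are independent of $\Psi$ and are i.i.d. copies of a random compact set $\Xi_0$, which contains the origin $o$ and has law $Q$. Put $\|K\|=\max_{x\in K}\|x\|$. Our standing assumptions are

$$\mathsf E\|\Xi_0\|^d<\infty,\qquad W_n=r_nW,\qquad 2\le r_n\uparrow\infty, \tag{1.1}$$

where $W$ is a compact convex set with $o$ in its interior. We write $v_n=|W_n|$ for the volume and $S_n=H^{d-1}(\partial W_n)$ for the surface area of the window. Thus $S_n/v_n$ is a constant multiple of $1/r_n$.

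Given a measurable $\mathbb R^m$-valued characteristic $f$, the aim is to estimate the distribution function (df) $F(t)=\mathsf P(f(\Xi_0)\le t)$. With $W_n\ominus\check K=\{x:x+K\subseteq W_n\}$, Heinrich and Pawlas [8] studied

$$\hat F_n(t)=\sum_{i}\frac{\mathbf 1\{X_i+\Xi_i\subseteq W_n,\ f(\Xi_i)\le t\}}{|W_n\ominus\check\Xi_i|}\Big/\sum_{i}\frac{\mathbf 1\{X_i+\Xi_i\subseteq W_n\}}{|W_n\ominus\check\Xi_i|}, \tag{1.2}$$

whose weights go back to Miles [11]. Quotients with zero denominator are read as $0$. By Theorem 2 of [8], $\sqrt{\Psi(W_n)}(\hat F_n-F)$ converges weakly to the $F$-Brownian bridge if (1.1) holds and the reduced covariance measure $\gamma^{(2)}_{red}$ of $\Psi$ has finite total variation.

This limit does not show how well the boundary has been treated. Edge corrections differ in the next term of the risk, and we ask how small that term can be made. The answer depends on the data, and we distinguish three *sampling schemes*:

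- **(I)** The grains contained in $W_n$ are observed, with their germs.
- **(II)** In addition, all other germs in $W_n$ are observed.
- **(III)** In addition, the part inside $W_n$ of each remaining grain is observed, separately for each grain.

The estimator (1.2) needs only (I), while the factor $\Psi(W_n)$ in [8] counts the germs of (II).

For $0\le\tau<\infty$ let $\mathcal P_\tau$ be the class of germ processes, of any intensity and with finite fourth moments, whose reduced factorial cumulant measures (see [3]) satisfy

$$|\gamma^{(2)}_{red}|(\mathbb R^d)\le\tau,\qquad |\gamma^{(3)}_{red}|(\mathbb R^{2d})+|\gamma^{(4)}_{red}|(\mathbb R^{3d})<\infty .$$

The second condition is not made in [8]. We use it to expand the risk.

An *estimator* is a sequence $T=(T_n)$ of $[0,1]$-valued measurable functions of $t$ and the data. If the grain law is $Q'$, with df $F'$, put

$$\Delta_n(T,\Psi,Q';t)=\frac{v_n}{S_n}\Big(\lambda v_n\,\mathsf E\big(T_n(t)-F'(t)\big)^2-F'(t)\big(1-F'(t)\big)\Big).$$

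This is a normalized deficiency in the sense of Hodges and Lehmann [9]. A limit $\kappa$ corresponds to losing $\lambda S_n\kappa/(F'(t)(1-F'(t)))$ observations from an i.i.d. sample of size $\lambda v_n$. To exclude superefficiency we let $Q'$ vary in

$$\mathcal Q_\eta=\{Q':e^{-\eta}\le \mathrm dQ'/\mathrm dQ\le e^{\eta}\},\qquad 0<\eta\le1.$$

For a fixed probability measure $G$ on $\mathbb R^m$ define

$$\underline\Delta(T,\Psi)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \sup_{Q'\in\mathcal Q_\eta}\int\Delta_n(T,\Psi,Q';t)\,G(\mathrm dt),$$

and define $\overline\Delta(T,\Psi)$ likewise with $\limsup$. A Dirac measure $G$ gives the pointwise loss, and $G=F$ gives a Cramér-von Mises loss.

Our main result (Theorems 1 and 2) is that, under (1.1) and in each scheme,

$$\inf_T\sup_{\Psi\in\mathcal P_\tau}\underline\Delta(T,\Psi)=\min_T\sup_{\Psi\in\mathcal P_\tau}\overline\Delta(T,\Psi)=\int\kappa_\tau(t)\,G(\mathrm dt), \tag{1.3}$$

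with $\kappa_\tau$ given by (2.5) below. The minimum is attained by an estimator that does not depend on $Q$ or $G$.

In schemes (I) and (II) the constant is elementary. Let $\nu$ be the law of the outer unit normal at a uniform point of $\partial W$, and let $\nu_0=\nu(\mathrm du)\,\mathrm ds$ on $\mathbb S^{d-1}\times\mathbb R$. Let $h(K,u)$ be the support function of $K$. Suppressing $t$, put $g(K)=\mathbf 1\{f(K)\le t\}-F(t)$ and

$$\pi(u,s)=\mathsf P(h(\Xi_0,u)\le s),\qquad b(u,s)=\mathsf E\,g(\Xi_0)\mathbf 1\{h(\Xi_0,u)\le s\},$$

$$\kappa^\circ=\int\mathsf E\,h(\Xi_0,u)\,g^2(\Xi_0)\,\nu(\mathrm du).$$

Then

$$\kappa_\tau=\kappa^\circ+\int\frac{\tau b^2}{1+\tau\pi}\,\mathrm d\nu_0\quad\text{in (I)},\qquad \kappa_\tau=\kappa^\circ-\int\frac{b^2}{1-\pi}\,\mathrm d\nu_0\quad\text{in (II)}. \tag{1.4}$$

If $\mathsf E\|\Xi_0\|^{d+1}<\infty$, the corresponding worst-case constant of $\hat F_n$ is $\kappa^\circ+\tau\int b^2\,\mathrm d\nu_0$ (Theorem 3).

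Work following [8] has extended the first-order limit theory to correlated marks [7] and to tessellations [4]. The idea of treating cut objects as censored data is older; see [1], [2], and [12] for germ-grain models. For Poisson segments in a fixed window it leads to Laslett's maximum likelihood estimator [10], whose large-sample theory is studied in [16], [17]. Boundary terms in the variance of estimators of the $K$-function were computed by Ripley [13], and Stein [15] optimized such estimators for Poisson data. Second-order minimax estimation of a smooth df from i.i.d. data is treated in [6]. We know of no earlier lower bound of surface order for grain distributions.

Two of our tools are borrowed. The lower bound uses the integration by parts behind the van Trees inequality [5]. The optimal estimator adds a centred term to an inverse-probability weighted sum, as in [14].

Section 2 reduces the boundary of $W_n$ to half-spaces. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 deals with $\hat F_n$, and Section 6 contains examples.

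## 2 Records and Their Limits at the Boundary

Let $C$ be closed and convex. A pair $(x,K)$ with $o\in K$ is *complete* in $C$ if $x+K\subseteq C$. Its *record* is then $R_C(x,K)=(1,x+K,\{x\})$. Otherwise $R_C(x,K)=(0,V,\{x\}\cap V)$, where

$$V=\emptyset\ \text{ in (I)},\qquad V=\{x\}\cap C\ \text{ in (II)},\qquad V=(x+K)\cap C\ \text{ in (III)}.$$

The second entry of a record is the *visible part* $V_C(x,K)$. The pair is *recorded* if this set is non-empty. The data are the point process of the records $R_{W_n}(X_i,\Xi_i)$ of all recorded pairs. In particular, complete grains are recognized as such. For connected grains in (III) this is no extra information, since a.s. exactly the cut ones meet $\partial W_n$.

Let $\mu=\mathrm dx\,Q(\mathrm dK)$. Let $\mathcal H_C\subseteq L^2(\mu)$ consist of the functions of $R_C$ that vanish on unrecorded pairs, and let $\Pi_C$ be the orthogonal projection onto $\mathcal H_C$. By (1.1), the pairs whose visible part meets a given bounded set have finite measure. So on the recorded pairs $\Pi_C$ is the conditional expectation given $R_C$. If $C\subseteq C'$, then $R_C$ is a function of $R_{C'}$, and

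$$\mathcal H_C\subseteq\mathcal H_{C'}. \tag{2.1}$$

Write $\Pi_n=\Pi_{W_n}$. For the window $W_n$, let $I_n$ be the indicator of the complete pairs and $U_n$ that of the recorded incomplete pairs. Put $J_n=\mathbf 1_{W_n}(x)-I_n$ and

$$\mathcal L_n(L)=\{(x,K):\operatorname{dist}(x,\partial W_n)\le L+\|K\|\}.$$

Both $U_n$ and $J_n$ vanish outside $\mathcal L_n(0)$. Inequality (2.7) of [8] and Steiner's formula give

$$|\{x\in W_n:\operatorname{dist}(x,\partial W_n)\le a\}|\le aS_n,\qquad |\{x:\operatorname{dist}(x,\partial W_n)\le a\}|\le c_W(aS_n+a^d). \tag{2.2}$$

Hence $\mu(\mathcal L_n(L))=O(S_n)$ for fixed $L$.

The signed distance from $z$ to $\partial W_n$, positive inside, is

$$s_n(z)=\min_{\|u\|=1}\big(h(W_n,u)-\langle z,u\rangle\big).$$

Let $u_n(z)$ be a measurable choice of minimizer. For a recorded pair let $z$ be the circumcentre of its visible part. This point lies in the convex hull of the visible part and depends on it continuously in the Hausdorff metric. The *reduced record* is

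$$\tilde R_n(x,K)=\big(u_n(z),\,s_n(z),\,R_{W_n}(x,K)-z\big),$$

where both sets in the record are shifted by $-z$. It takes values in a locally compact separable metric space $\mathbb M$ that does not depend on $n$, the empty set being treated as an isolated point.

The limiting model consists of triples $(u,s,K)$ with the measure $\mu_0=\nu_0\otimes Q$. A triple stands for the pair $(-su,K)$ seen in the half-space $\mathbb H_u=\{z:\langle z,u\rangle\le0\}$. This defines

$$I=\mathbf 1\{h(K,u)\le s\},\qquad J=\mathbf 1\{0\le s<h(K,u)\},$$

the indicator $U$ of the recorded incomplete triples, and the reduced record $\tilde R=(u,-\langle z,u\rangle,R_{\mathbb H_u}(-su,K)-z)$. Functions of $\tilde R_n$ or $\tilde R$ are set to $0$ when nothing is recorded. Let $\mathcal H\subseteq L^2(\mu_0)$ be the space of functions of $\tilde R$, with projection $\Pi$. All $L^2$-norms are denoted by $\|\cdot\|_2$.

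Almost every $y\in\partial W$ is *regular*, i.e. has a unique outer unit normal $u(y)$. For uniformly bounded measurable functions we write $\Phi_n\rightsquigarrow\Phi$ if, for every regular $y$,

$$\Phi_n(r_ny+x,K)\to\Phi\big(u(y),-\langle x,u(y)\rangle,K\big)\qquad\text{for $\mu$-a.e. }(x,K).$$

This relation is preserved by sums, products and integration of $K$ against $Q$. Replacing $x$ by $x+z$ replaces $s$ by $s-\langle z,u\rangle$ in the limit.

**Lemma 1:** *We have $I_n\rightsquigarrow I$, $J_n\rightsquigarrow J$ and $U_n\rightsquigarrow U$. Moreover, $\alpha(u_n(x),s_n(x))\rightsquigarrow\alpha$ for $\alpha\in C_c(\mathbb S^{d-1}\times\mathbb R)$, and $\varphi(\tilde R_n)\rightsquigarrow\varphi(\tilde R)$ for $\varphi\in C_c(\mathbb M)$.*

**Proof:** Fix a regular $y$, and put $u=u(y)$ and $C_n=r_n(W-y)$. Then $C_n\subseteq\mathbb H_u$, and every compact subset of the interior of $\mathbb H_u$ lies in $C_n$ eventually. Put $s=-\langle x,u\rangle$ and $K_s=\{z\in K:\langle z,u\rangle\le s\}$. For each $\varepsilon>0$ we eventually have

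$$x+K_{s-\varepsilon}\subseteq(x+K)\cap C_n\subseteq x+K_s .$$

The functions $s\mapsto\operatorname{dist}(q,K_s)$, $q\in\mathbb Q^d$, are monotone. Therefore $s\mapsto K_s$ is Hausdorff continuous outside a countable set. Exclude this set and the values $0$, $h(K,u)$, $-h(K,-u)$. For all other $s$ we get $R_{C_n}(x,K)\to R_{\mathbb H_u}(x,K)$ and $\mathbf 1_{C_n}(x)\to\mathbf 1_{\mathbb H_u}(x)$.

Now let $z_n\to z$ and $u_n'=u_n(r_ny+z_n)$. Comparison with $u$ in the minimum gives $r_nh(W-y,u_n')\le2\|z_n\|$. On the unit sphere $h(W-y,\cdot)$ is non-negative and vanishes only at $u$. Hence $u_n'\to u$. Finally,

$$-\langle z_n,u_n'\rangle\le s_n(r_ny+z_n)\le-\langle z_n,u\rangle,$$

so $s_n(r_ny+z_n)\to-\langle z,u\rangle$. All assertions follow. □

Conditional expectations need not converge when the conditioning variables do. A curved boundary might therefore reveal more about a cut grain than a flat one. Part (b) of the next lemma rules this out at surface order.

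**Lemma 2:** *Let $\Phi_n\rightsquigarrow\Phi$, and let $\Phi_n$ vanish outside $\mathcal L_n(L)$ for a fixed $L$. Then*

$$\text{(a)}\quad \frac1{S_n}\int\Phi_n\,\mathrm d\mu\to\int\Phi\,\mathrm d\mu_0,\qquad\qquad\text{(b)}\quad\limsup_{n\to\infty}\frac{\|\Pi_n\Phi_n\|_2^2}{S_n}\le\|\Pi\Phi\|_2^2 .$$

**Proof:** For a non-empty compact set $V$, let $\omega_C(\cdot,V)$ be the probability density on $\partial C$, with respect to $H^{d-1}$, that is proportional to

$$y\mapsto\big(1+\operatorname{dist}(V,\partial C)-\operatorname{dist}(V,y)\big)^+ .$$

Keep the notation $y,u,C_n$ of the previous proof. We need three properties.

First, $\omega_{C_n}$ is bounded by a constant depending only on $W$. Indeed, the displayed function is at most $1$ on $\partial C_n$. It is at least $1/2$ within distance $1/2$ of a boundary point nearest to $V$, and that part of $\partial C_n$ has measure bounded below.

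Second, $V_n\to V$ implies $\omega_{C_n}(o,V_n)\to\omega_{\mathbb H_u}(o,V)$. This holds because, in any fixed ball, $\partial C_n$ is eventually a graph over $u^\perp$ through $o$ with Lipschitz constant tending to $0$.

Third, translation invariance gives

$$\int_{u^\perp}\omega_{\mathbb H_u}(o,V+w)\,\mathrm dw=1. \tag{2.3}$$

Let $\mathsf E_y$ denote the average over a uniform point $y\in\partial W$, and put $\Phi_n^y(x,K)=\Phi_n(r_ny+x,K)$. Suppose that $V\subseteq x+K$ and $\omega_{C_n}(o,V)\Phi_n^y(x,K)\ne0$. Then

$$\|x\|\le1+L+3\|K\|, \tag{2.4}$$

and by (1.1) such pairs form a set of finite $\mu$-measure. Fubini's theorem gives

$$\frac1{S_n}\int\Phi_n\,\mathrm d\mu=\mathsf E_y\int\omega_{C_n}(o,\{x\})\,\Phi_n^y\,\mathrm d\mu .$$

Dominated convergence and (2.3) prove (a).

For (b) we use the weights $\omega_n=\omega_{C_n}(o,V_{C_n})$ and $\omega=\omega_{\mathbb H_u}(o,V_{\mathbb H_u})$, taken as $0$ on unrecorded pairs. Since $\omega_n$ is a bounded function of the record, multiplication by $\omega_n^{1/2}$ commutes with $\Pi_{C_n}$. Together with (2.1) this yields

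$$\frac{\|\Pi_n\Phi_n\|_2^2}{S_n}=\mathsf E_y\big\|\Pi_{C_n}(\omega_n^{1/2}\Phi_n^y)\big\|_2^2\le\mathsf E_y\big\|\Pi_{\mathbb H_u}(\omega_n^{1/2}\Phi_n^y)\big\|_2^2 .$$

The last projection does not depend on $n$. By (2.4) and the convergence of records, $\omega_n^{1/2}\Phi_n^y\to\omega^{1/2}\Phi$ in $L^2(\mu)$, with norms bounded uniformly in $y$ and $n$. So the right side tends to $\mathsf E_y\|\Pi_{\mathbb H_u}(\omega^{1/2}\Phi)\|_2^2$.

To evaluate this limit write $x=w-su$ with $w\in u^\perp$. Let $w'$ be the projection onto $u^\perp$ of the circumcentre of the visible part. For fixed $(s,K)$ the map $w\mapsto w'$ is a translation, so $\mu=\mathrm dw'\,\mathrm ds\,Q(\mathrm dK)$ on the recorded pairs. The record carries the same information as $(w',\tilde R)$. Conditioning on it therefore acts on $(s,K)$ alone, as conditioning on $\tilde R$. Since $u$ is a component of $\tilde R$, we get $\Pi_{\mathbb H_u}(\omega^{1/2}\Phi)=\omega^{1/2}\,\Pi\Phi$ for $\nu$-a.e. $u$. Now (2.3) gives (b). □

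Define the contraction $A:\mathcal H\to L^2(\nu_0)$ by $A\psi(u,s)=\mathsf E\psi(u,s,\Xi_0)$. Its adjoint is $A^*\alpha=\Pi\alpha$. Put $\psi_0=\Pi(gU)$, $b_0=b+A\psi_0$ and

$$\kappa_\tau=\kappa^\circ-\|\psi_0\|_2^2+\tau\big\langle b_0,(1+\tau AA^*)^{-1}b_0\big\rangle. \tag{2.5}$$

Here $\kappa^\circ=\|gJ\|_2^2$ is the loss from discarding the cut grains. The second term is what their records give back. The third is the cost of fluctuations of the germ density near the boundary.

**Proposition 1:** *We have $\kappa_\tau=\min_{\psi\in\mathcal H}\Gamma(\psi)$, where*

$$\Gamma(\psi)=\kappa^\circ-2\langle gU,\psi\rangle+\|\psi\|_2^2+\tau\|b+A\psi\|_2^2 .$$

*For $\tau>0$ we also have*

$$\kappa_\tau=\max_{\alpha\in L^2(\nu_0)}\Big\{\kappa^\circ+2\langle b,\alpha\rangle-\|\Pi(gU-\alpha)\|_2^2-\tau^{-1}\|\alpha\|_2^2\Big\}. \tag{2.6}$$

*In schemes (I) and (II), formula (2.5) reduces to (1.4).*

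**Proof:** For $\psi=\psi_0+\chi$,

$$\Gamma(\psi)=\kappa^\circ-\|\psi_0\|_2^2+\|\chi\|_2^2+\tau\|b_0+A\chi\|_2^2 .$$

The gradient of this convex function vanishes at $\chi=-\tau A^*(1+\tau AA^*)^{-1}b_0$, where its value is (2.5). The expression maximized in (2.6) equals

$$\kappa^\circ-\|\psi_0\|_2^2+2\langle b_0,\alpha\rangle-\langle\alpha,(AA^*+\tau^{-1})\alpha\rangle,$$

and its maximum is again (2.5).

In (I) we have $U=0$, and $AA^*$ is multiplication by $\pi$. In (II) we have $U=J$, and an incomplete record reveals only $(u,s)$. Hence $\psi_0=-Jb/(1-\pi)$ and $b_0=0$. □

## 3 The Lower Bound

We begin with the least favourable germ processes. Fix $k\ge2$ and take a unit-rate Poisson process of points $(z,\sigma)\in\mathbb R^d\times[0,k]$. At time $\sigma$ lay down the cube $z+[0,1)^d$, divided into $k^d$ *cells* of side $1/k$. Keep a cell if it meets no earlier cube.

The kept cells are disjoint. They cover $o$ whenever the first cube that meets $[-1/k,1/k]^d$ contains $o$. Their volume fraction $p_k$ therefore tends to $1$.

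Attach to the cells i.i.d. variables $\zeta_c$ with mean $0$, variance $1$ and a compactly supported $C^1$ density whose Fisher information $i_k$ tends to $1$. A smoothly truncated and rescaled normal density will do. Choose $\lambda_k\ge1$ so large that $\theta=(\tau k^d/\lambda_k)^{1/2}$ satisfies $\theta|\zeta_c|\le1/k$. Put

$$\xi=1+\theta\zeta_c\ \text{ on a kept cell } c,\qquad\xi=1\ \text{ elsewhere},$$

and let $\Psi_k$ be the Cox process with random intensity $\lambda_k\xi$.

The field $\xi$ is stationary, bounded and has a finite range of dependence. So all reduced cumulant measures of $\Psi_k$ have finite total variation. Moreover,

$$\gamma^{(2)}_{red}(\mathrm dz)=\lambda_k\theta^2\,\mathsf P(o\text{ and }z\text{ lie in the same kept cell})\,\mathrm dz \tag{3.1}$$

is a non-negative measure on $[-1/k,1/k]^d$ with mass $\tau p_k$. Thus $\Psi_k\in\mathcal P_\tau$.

**Theorem 1:** *Assume (1.1). In each sampling scheme,*

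$$\liminf_{k\to\infty}\ \inf_T\ \underline\Delta(T,\Psi_k)\ge\int\kappa_\tau\,\mathrm dG .$$

*For a Poisson process $\Psi$ of any intensity, $\inf_T\underline\Delta(T,\Psi)\ge\int\kappa_0\,\mathrm dG$. In both statements $T$ may depend on $Q$ and on the law of the germ process.*

**Proof:** Let $\tau>0$ and write $\lambda=\lambda_k$. The Poisson statement, which includes the case $\tau=0$, follows from the same proof with $\xi=1$ and $\alpha=0$, omitting the $\zeta_c$ and all terms that involve $k$.

*Step 1: one prior for all $t$.* Put $N=\lceil r_n^2\rceil$. For each component $f_i$ of $f$, the quantiles of $f_i(\Xi_0)$ of orders $l/N$, $0<l<N$, split $\mathbb R$ into at most $2N$ points and open intervals. Every half-line $(-\infty,t_i]$ agrees with a union of initial pieces up to probability $1/N$. Group consecutive pieces into dyadic blocks, form products of blocks over the $m$ components, and take preimages under $f$. We obtain a finite family $\mathcal D_n$ of sets of grains and a number $M_n=O(\log^mr_n)$ with two properties:

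- Every grain lies in at most $M_n$ members of $\mathcal D_n$.
- For every $t$ there is a disjoint union $E_t$ of at most $M_n$ members with $Q(E_t\,\triangle\,\{f\le t\})\le m/r_n^2$.

Let $Q_\vartheta$ have $Q$-density $q_\vartheta$ proportional to $\exp(\sum_{D\in\mathcal D_n}\vartheta_D\mathbf 1_D)$, and let $F_\vartheta$ be its df. Take the $\vartheta_D$ i.i.d. and independent of the germ process and of $\xi$. Their density is a fixed $C^1$ density with support $[-1,1]$ and finite Fisher information, rescaled to $|\vartheta_D|\le\eta/(2M_n)$. Then $Q_\vartheta\in\mathcal Q_\eta$.

Let $\mathcal B_n(t)$ be the infimum over $T$ of the prior mean of $\Delta_n(T,\Psi_k,Q_\vartheta;t)$. It is attained by the posterior mean and is measurable in $t$. For every $T$,

$$\sup_{Q'\in\mathcal Q_\eta}\int\Delta_n(T,\Psi_k,Q';t)\,G(\mathrm dt)\ge\int\mathcal B_n\,\mathrm dG. \tag{3.2}$$

*Step 2: an information inequality.* Fix $t$ and $\alpha\in C_c(\mathbb S^{d-1}\times\mathbb R)$, and put $a_n(x)=\alpha(u_n(x),s_n(x))$. Let $a_n'$ equal $a_n(x_c)$ on the kept cell $c$ with centre $x_c$, and $0$ off the kept cells. We move the grain law and the germ density together, in the direction

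$$\partial=\sum_{D\text{ composing }E_t}\frac{\partial}{\partial\vartheta_D}-\frac1\theta\sum_{c\text{ kept}}a_n(x_c)\frac{\partial}{\partial\zeta_c}.$$

Only finitely many variables occur. With $g_\vartheta=\mathbf 1_{E_t}-Q_\vartheta(E_t)$ we have

$$\partial(\xi q_\vartheta)=(\xi g_\vartheta-a_n')\,q_\vartheta .$$

Given $\xi$ and $\vartheta$, the data form a finite Poisson process. Relative to the case $\xi=q_\vartheta=1$, its intensity measure has the density $\varrho=\Pi_n(\xi q_\vartheta)$, the conditional expectation being taken on the recorded pairs. This density is smooth in the parameters and bounded away from $0$ and $\infty$. Hence $\partial\log(\text{likelihood})$ has conditional mean $0$ and conditional variance $\lambda\int(\partial\varrho)^2\varrho^{-1}\mathrm d\mu$, the integral being over the recorded pairs.

Condition on the cells and on the variables not occurring in $\partial$, and let $\Sigma=\partial\log(\text{prior density}\times\text{likelihood})$. Put $\bar\sigma^2=\mathsf E F_\vartheta(t)(1-F_\vartheta(t))$. Integrating by parts and then removing the conditioning gives

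$$\mathsf E\big(T_n(t)-F_\vartheta(t)\big)\Sigma=\mathsf E\,\partial F_\vartheta(t)=\bar\sigma^2+O(r_n^{-2}),$$

because $\partial F_\vartheta(t)$ is the $Q_\vartheta$-covariance of $\mathbf 1_{E_t}$ and $\mathbf 1\{f\le t\}$. Apply $X^2\ge2XY-Y^2$ with $X=T_n(t)-F_\vartheta(t)$ and $Y=\Sigma/(\lambda v_n)$. This yields

$$\mathcal B_n(t)\ge\frac1{S_n}\Big(v_n\bar\sigma^2-\frac{\mathsf E\Sigma^2}{\lambda}\Big)-O(r_n^{-1}). \tag{3.3}$$

The scores of the prior and of the likelihood are orthogonal. The centres of the kept cells have intensity $p_kk^d$, and $k^d/\theta^2=\lambda/\tau$. Consequently,

$$\frac{\mathsf E\Sigma^2}\lambda\le\mathsf E\int\frac{(\partial\varrho)^2}{\varrho}\,\mathrm d\mu+\frac{i_k}{\tau}\|a_n\|_2^2+O\Big(\frac{M_n^3}{\lambda\eta^2}\Big). \tag{3.4}$$

The last term is $o(S_n)$, since $d\ge2$.

*Step 3: the information in the data.* On complete pairs $\Pi_n$ is the identity, so there

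$$(\partial\varrho)^2/\varrho=\big(\xi g_\vartheta^2-2g_\vartheta a_n'+a_n'^2/\xi\big)q_\vartheta .$$

Since $\mathsf E\xi=1$, the first summand contributes

$$v_n\big(\bar\sigma^2+O(r_n^{-2})\big)-\mathsf E\int J_n\,g_\vartheta^2\,q_\vartheta\,\mathrm d\mu .$$

The last integral, the other two summands and the contribution of the incomplete records are all integrals of bounded functions over a layer $\mathcal L_n(L)$, with $L$ depending only on $\alpha$ and $d$. In these integrals we replace $\xi,q_\vartheta,g_\vartheta,a_n'$ by $1,1,g,a_n$.

Conditional expectation contracts $L^1$ and $L^\infty$. By (1.1) and (2.2), the part of the layer with $K\in E_t\triangle\{f\le t\}$ has measure $o(S_n)$. So the total error is at most

$$C\big(\eta+k^{-1}+o(1)\big)S_n+C\,\mathsf E\int|a_n'-a_n|\,\mathrm dx,$$

with $C$ independent of $n$, $\eta$ and $k$. By stationarity of the cells and Lemma 2(a), $S_n^{-1}\mathsf E\int|a_n'-a_n|\,\mathrm dx$ has upper limit at most

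$$(1-p_k)\int|\alpha|\,\mathrm d\nu_0+\sup_{z\in[-1/k,1/k]^d}\int|\alpha(u,s-\langle z,u\rangle)-\alpha(u,s)|\,\mathrm d\nu_0 ,$$

which tends to $0$ as $k\to\infty$. Thus, with numbers $\varepsilon_k\to0$,

$$\mathsf E\int\frac{(\partial\varrho)^2}{\varrho}\,\mathrm d\mu\le v_n\bar\sigma^2-\|gJ_n\|_2^2-2\langle gI_n,a_n\rangle+\|\Pi_n(gU_n-a_n)\|_2^2+\big(C\eta+\varepsilon_k+o(1)\big)S_n .$$

*Step 4: conclusion.* Insert this bound into (3.4) and (3.3). Lemmas 1 and 2 give

$$\liminf_{n\to\infty}\mathcal B_n(t)\ge\kappa^\circ+2\langle b,\alpha\rangle-\|\Pi(gU-\alpha)\|_2^2-\frac{i_k}\tau\|\alpha\|_2^2-C\eta-\varepsilon_k .$$

The left side does not depend on $\alpha$, and the admissible $\alpha$ are dense in $L^2(\nu_0)$. By (2.6), for every $t$,

$$\liminf_{k\to\infty}\ \liminf_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \mathcal B_n(t)\ge\kappa_\tau(t).$$

For $\alpha=0$ the estimates of Steps 2 and 3 are uniform in $t$. They show that $\mathcal B_n(t)\ge-C$ for $n\ge n_0(\eta,k)$, with $C$ independent of $t$, $\eta$ and $k$. Fatou's lemma therefore applies to each of the three limits, with $\eta$ running through a sequence, and (3.2) completes the proof. □

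**Remark 1:** For Poisson germs the finiteness of $\kappa_0$ shows that the limit variance in [8] cannot be lowered locally uniformly, even in scheme (III). In scheme (I) we have $\kappa_0=\kappa^\circ$, which is positive if $0<F(t)<1$ and $\mathsf P(\Xi_0\ne\{o\})>0$. No estimator based on complete grains can then approach that variance, locally uniformly, faster than at the rate $v_n^{-1/d}$.

## 4 An Estimator Attaining the Bound

Put $\ell_n=v_n/(2S_n)$ and $L_n=\lceil\log r_n\rceil$. Call $K$ *small* if $\|K\|\le\ell_n$, and *large* otherwise. By (2.2), $e_n(K)=|W_n\ominus\check K|$ satisfies $v_n-e_n(K)\le S_n\|K\|$. Hence the weight

$$w_n(x,K)=\frac{v_n}{e_n(K)}\,I_n(x,K)\,\mathbf 1\{K\text{ small}\}$$

is at most $2$.

A *correction* is a measurable function $\psi$ of the record with $|\psi|\le L_n$ that vanishes on unrecorded pairs and outside $\mathcal L_n(L_n)$. We centre it by setting

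$$\psi^\circ(x,K)=\psi(x,K)-\frac{w_n(x,K)}{v_n}\int\psi(x',K)\,\mathrm dx' .$$

The integral is needed only for complete grains, so $\psi^\circ$ can be computed from the record. Write $N(\phi)=(\lambda v_n)^{-1}\sum_i\phi(X_i,\Xi_i)$, and let $F_n^\psi(t)$ be the point of $[0,1]$ nearest to

$$\frac{N(w_n\mathbf 1\{f\le t\})+N(\psi^\circ)}{N(w_n)} .$$

The unknown $\lambda$ cancels. For $\psi=0$ this is (1.2) with the large grains left out.

In the estimates of this section the grain law is any $Q'\in\mathcal Q_1$, and $g$, $\mu$ and the norms are formed with $Q'$. We write $Q'\phi(x)=\int\phi(x,K)\,Q'(\mathrm dK)$ and

$$\Gamma_n(\psi,Q')=\frac1{S_n}\Big(\|gJ_n\|_2^2-2\langle gU_n,\psi\rangle+\|\psi\|_2^2+\tau\|Q'(\psi-gJ_n)\|_2^2\Big).$$

The notation $X\lesssim Y$ means $|X|\le CL_n^C\,Y$, with $C$ independent of $n$, $t$, $\psi$ and $Q'$.

**Lemma 3:** *Let $\Psi\in\mathcal P_\tau$. Uniformly in $t$, in $Q'\in\mathcal Q_1$ and in non-random corrections $\psi$,*

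$$\Delta_n(F^\psi,\Psi,Q';t)\le\Gamma_n(\psi,Q')+o(1).$$

*For $\psi=0$, with $b_n=-Q'(gJ_n)$ and the same uniformity,*

$$\Delta_n(F^0,\Psi,Q';t)=\frac1{S_n}\Big(\|gJ_n\|_2^2+\iint b_n(x)b_n(x+z)\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dz)\Big)+o(1). \tag{4.1}$$

**Proof:** From (2.2),

$$\int|\psi|\,\mathrm dx\lesssim S_n(1+\|K\|)\quad(K\text{ small}),\qquad v_n+\int|\psi|\,\mathrm dx\lesssim\|K\|^d\quad(K\text{ large}). \tag{4.2}$$

Consider sums $\sum_i\phi_j(X_i,\Xi_i)$, $j\le l\le4$. By independent marking, their joint cumulant is a sum over the partitions of $\{1,\dots,l\}$. A partition with blocks $B_1,\dots,B_p$ contributes the integral of $\prod_{a}Q'(\prod_{j\in B_a}\phi_j)(x_a)$ against the $p$-th factorial cumulant measure of $\Psi$. If all $\phi_j\lesssim1$, it follows that

$$\text{the joint cumulant is}\ \lesssim\int|\phi_1|\,\mathrm d\mu. \tag{4.3}$$

For $l=2$ the formula reads

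$$\frac1\lambda\operatorname{Var}\sum_i\phi(X_i,\Xi_i)=\|\phi\|_2^2+\iint Q'\phi(x)\,Q'\phi(x+z)\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dz). \tag{4.4}$$

The bilinear form in the last term has norm at most $\tau$ on $L^2(\mathbb R^d)$.

Put $\phi=w_ng+\psi^\circ$, $Z=N(\phi)$ and $Z'=N(w_n)-1$. Before projection onto $[0,1]$ the estimation error is $Z/(1+Z')$. For small $K$ we have $\int\phi\,\mathrm dx=v_ng(K)$ and $\int w_n\,\mathrm dx=v_n$. Since $g$ is centred, (4.2) and (1.1) give $\mathsf EZ,\ \mathsf EZ'\lesssim v_n^{-1}$. By (4.3), the joint cumulants of $Z,Z'$ of order $l=2,3,4$ are $\lesssim v_n^{1-l}$. So all their mixed moments of orders three and four are $\lesssim v_n^{-2}$.

Distinguishing the cases $|Z'|\le1/2$ and $|Z'|>1/2$, we find

$$\big(F_n^\psi(t)-F'(t)\big)^2\le Z^2-2Z^2Z'+C\,(Z^2Z'^2+Z'^4).$$

For $\psi=0$ no projection takes place, and the reverse inequality holds with $-C$ in place of $C$. Up to terms $\lesssim v_n^{-2}$, the mean squared error is therefore at most $\operatorname{Var}Z$, and equal to it if $\psi=0$. Such terms contribute $\lesssim S_n^{-1}$ to $\Delta_n$.

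It remains to expand (4.4). Write $\phi=gI_n+\psi+\delta I_n$, where

$$\delta(K)=\frac{(v_n-e_n(K))\,g(K)-\int\psi\,\mathrm dx}{e_n(K)}\quad(K\text{ small}),\qquad\delta(K)=-g(K)\quad(K\text{ large}).$$

In both cases $\delta\lesssim(1+\|K\|)/r_n$. Hence $\|\delta I_n\|_2^2\lesssim S_n/r_n$, whereas $\|\psi\|_2^2+\|gJ_n\|_2^2\lesssim S_n$. Using $\int J_n\,\mathrm dx=v_n-e_n$, and (4.2) for the large grains, we obtain

$$\langle gI_n,\delta I_n\rangle=\|gJ_n\|_2^2-\int g\psi\,\mathrm d\mu+o(S_n).$$

Also $\|gI_n\|_2^2=v_nF'(t)(1-F'(t))-\|gJ_n\|_2^2$ and $(1-I_n)\psi=U_n\psi$. Therefore

$$\|\phi\|_2^2=v_nF'(t)(1-F'(t))+\|gJ_n\|_2^2-2\langle gU_n,\psi\rangle+\|\psi\|_2^2+o(S_n).$$

Finally $Q'(gI_n)=-Q'(gJ_n)$, so $Q'\phi$ differs from $Q'(\psi-gJ_n)$ by at most $\|\delta I_n\|_2$ in norm. Substituting the latter function in (4.4) costs $o(S_n)$, and both assertions follow. □

We now choose the correction from the data. Fix a sequence $(\varphi_j)$ in $C_c(\mathbb M)$ that is dense in $L^2$ of every locally finite measure on $\mathbb M$. After inserting zero functions we may assume that $|\varphi_j|\le j$ and that $\varphi_j$ vanishes when the distance coordinate exceeds $j$. The functions $\psi_{n,j}=\varphi_j(\tilde R_n)$, $j\le L_n$, are then corrections. The image of $\mu_0$ under $\tilde R$ is locally finite, because a distance coordinate at most $j$ forces $|s|\le j+\|K\|$. So the $\varphi_j(\tilde R)$ are dense in $\mathcal H$.

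For grains $K_1,\dots,K_4$ put $g_{il}=\mathbf 1\{f(K_i)\le t\}-\mathbf 1\{f(K_l)\le t\}$. Let a superscript $(i)$ mean evaluation at $(x,K_i)$. With $\psi=\psi_{n,j}$, define

$$\begin{aligned}k_{n,j}=\frac1{S_n}\int\Big[&g_{13}g_{14}J_n^{(1)}-2g_{13}U_n^{(1)}\psi^{(1)}+(\psi^{(1)})^2\\&+\tau\big(\psi^{(1)}-g_{13}J_n^{(1)}\big)\big(\psi^{(2)}-g_{24}J_n^{(2)}\big)\Big]\,\mathrm dx .\end{aligned}$$

Then

$$\Gamma_n(\psi_{n,j},Q')=\int k_{n,j}\,\mathrm dQ'^{\otimes4},\qquad|k_{n,j}|\le Cj^{d+2}\Big(1+\|K_1\|+\frac{\|K_1\|^d}{S_n}\Big). \tag{4.5}$$

The small grains with $s_n(X_i)\ge\ell_n$ are complete, so they are observed in every scheme. Order them lexicographically by their germs and split them into disjoint consecutive quadruples. Let $\hat\Gamma_j$ be the average of $k_{n,j}$ over these quadruples, or $0$ if there is none. Our estimator is

$$F_n^*(t)=F_n^{\hat\psi}(t),\qquad\hat\psi=\sum_{j\le L_n}\hat\beta_j\psi_{n,j},\qquad\hat\beta_j=\frac{e^{-L_n\hat\Gamma_j}}{\sum_{l\le L_n}e^{-L_n\hat\Gamma_l}} .$$

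It depends on $\tau$ and on the scheme, but not on $Q$, $\Psi$ or $G$.

**Theorem 2:** *Assume (1.1). In each sampling scheme and for every $\Psi\in\mathcal P_\tau$,*

$$\overline\Delta(F^*,\Psi)\le\int\kappa_\tau\,\mathrm dG .$$

*Consequently (1.3) holds. Moreover, $\sqrt{v_n}\,\sup_t|F_n^*(t)-\hat F_n(t)|\to0$ in probability, so $F_n^*$ has the same Brownian bridge limit as $\hat F_n$.*

**Proof:** Form non-random weights $\beta_j$ like the $\hat\beta_j$, with $\Gamma_n(\psi_{n,j},Q')$ in place of $\hat\Gamma_j$. Put $\psi=\sum_j\beta_j\psi_{n,j}$. The function $\Gamma_n(\cdot,Q')$ is convex, and the entropy of $(\beta_j)$ is at most $\log L_n$. Hence

$$\Gamma_n(\psi,Q')\le\sum_j\beta_j\Gamma_n(\psi_{n,j},Q')\le\min_{j\le L_n}\Gamma_n(\psi_{n,j},Q')+\frac{\log L_n}{L_n}. \tag{4.6}$$

We show that passing from $\psi$ to $\hat\psi$ has a negligible cost. Let $\Omega_n$ be the event that at least $\lambda v_n/4$ grains are available for the quadruples. The set $\{s_n\ge\ell_n\}$ has volume at least $v_n/2$. So (4.3) and Markov's inequality show that $\Omega_n'=\Omega_n\cap\{N(w_n)\ge1/2\}$ fails with probability $\lesssim v_n^{-2}$.

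Given the germs and the information which grains are small, the quadruples are i.i.d. with law $Q'(\cdot\mid\text{small})^{\otimes4}$. By (4.5) and (1.1), under this law:

- the mean of $k_{n,j}$ differs from $\Gamma_n(\psi_{n,j},Q')$ by $\lesssim r_n^{-1}$;
- its second moment is $\lesssim1$;
- its fourth moment is $\lesssim r_n^2\lesssim v_n$.

The fourth moment formula for i.i.d. sums now gives

$$\big\|\mathbf 1_{\Omega_n}\big(\hat\Gamma_j-\Gamma_n(\psi_{n,j},Q')\big)\big\|_{L^4(\mathsf P)}\lesssim v_n^{-1/2}+r_n^{-1}\lesssim r_n^{-1}.$$

The same bound holds for $\mathbf 1_{\Omega_n}(\hat\beta_j-\beta_j)$, since the weights are $2L_n$-Lipschitz functions of $(\hat\Gamma_j)$ in the maximum norm.

By (4.2) we have $\psi_{n,j}^\circ\lesssim1$, $\int|\psi_{n,j}^\circ|\,\mathrm d\mu\lesssim S_n$ and $\int\psi_{n,j}^\circ\,\mathrm d\mu\lesssim1$. Thus (4.3) gives

$$\|N(\psi^\circ_{n,j})\|_{L^4(\mathsf P)}\lesssim\sqrt{S_n}/v_n\lesssim(v_nr_n)^{-1/2}. \tag{4.7}$$

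On $\Omega_n'$,

$$|F_n^*(t)-F_n^\psi(t)|\le2\sum_j|\hat\beta_j-\beta_j|\,|N(\psi^\circ_{n,j})| .$$

By Hölder's inequality, the $L^2$-norm of this difference on $\Omega_n'$ is $\lesssim v_n^{-1/2}r_n^{-3/2}$. By Lemma 3, the error of $F_n^\psi(t)$ has $L^2$-norm $\lesssim v_n^{-1/2}$. So the mean squared error increases by at most a term $\lesssim v_n^{-1}r_n^{-3/2}+v_n^{-2}$, which contributes $o(1)$ to $\Delta_n$.

Fix $l$. Lemma 3, (4.6) and (4.5) give, uniformly in $t$ and $Q'\in\mathcal Q_\eta$,

$$\Delta_n(F^*,\Psi,Q';t)\le\min_{j\le l}\Gamma_n(\psi_{n,j},Q)+C_l\,\eta+o(1).$$

By Lemmas 1 and 2(a), $\Gamma_n(\psi_{n,j},Q)\to\Gamma(\varphi_j(\tilde R))$, boundedly in $t$. For the last term of $\Gamma_n$ we use here that $\|Q\Phi\|_2^2=\int\Phi\cdot Q\Phi\,\mathrm d\mu$ and $-Q(gJ)=b$. Integrate against $G$, and let $n\to\infty$, $\eta\downarrow0$ and $l\to\infty$ in turn. The $\varphi_j(\tilde R)$ are dense in $\mathcal H$, so Proposition 1 gives the asserted bound. Together with Theorem 1 this proves (1.3).

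Finally, the $\psi^\circ_{n,j}$ do not depend on $t$. Hence

$$\sup_t|F_n^*(t)-F_n^0(t)|\le\max_{j\le L_n}|N(\psi^\circ_{n,j})|\big/N(w_n),$$

which is $o(v_n^{-1/2})$ in probability by (4.7). We have $F_n^0=\hat F_n$ unless some large grain has its germ in $W_n$. That event has probability at most $\lambda v_n\mathsf P(\|\Xi_0\|>\ell_n)\to0$. □

## 5 Deficiency of the Horvitz-Thompson Type Estimator

**Theorem 3:** *Assume (1.1) and $\mathsf E\|\Xi_0\|^{d+1}<\infty$. For $\Psi\in\mathcal P_\tau$,*

$$\underline\Delta(\hat F,\Psi)=\overline\Delta(\hat F,\Psi)=\int(\kappa^\circ+c_\Psi)\,\mathrm dG,\qquad c_\Psi=\iint b(u,s)\,b(u,s-\langle z,u\rangle)\,\mathrm d\nu_0\,\gamma^{(2)}_{red}(\mathrm dz).$$

*Here $-\|b\|_2^2\le c_\Psi\le\tau\|b\|_2^2$. The supremum of the deficiency over $\mathcal P_\tau$ equals $\int(\kappa^\circ+\tau\|b\|_2^2)\,\mathrm dG$.*

**Proof:** Let $B$ be the part of the denominator of (1.2) that comes from large grains, divided by $\lambda$. Campbell's theorem gives $\mathsf EB\le Q'(\|K\|>\ell_n)=o(r_n^{-d-1})$, uniformly in $Q'\in\mathcal Q_1$. If $N(w_n)\ge1/2$, then $|\hat F_n-F_n^0|\le2B$. Both estimators take values in $[0,1]$, so their mean squared errors differ by at most

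$$4\,\mathsf EB+\mathsf P\big(N(w_n)<1/2\big)=o(S_n/v_n^2).$$

Thus (4.1) holds for $\hat F$ as well. Replacing $Q'\in\mathcal Q_\eta$ by $Q$ changes its right side by $O(\eta)$. For fixed $z$, apply Lemma 2(a) to $-g(K)J_n(x,K)\,b_n(x+z)$. Dominated convergence in $z$ and $t$ then gives the formula.

The upper bound on $c_\Psi$ is the Cauchy-Schwarz inequality. The lower bound follows on dividing

$$\|b_n\|_2^2+\iint b_n(x)b_n(x+z)\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dz)=\frac1\lambda\operatorname{Var}\sum_ib_n(X_i)\ge0$$

by $S_n$ and passing to the limit. Finally, (3.1) and the continuity of shifts in $L^2$ give $c_{\Psi_k}\to\tau\|b\|_2^2$, boundedly in $t$. □

Since $b\ne0$ forces $0<\pi<1$, a comparison with (1.4) gives the following.

**Corollary:** *Under the assumptions of Theorem 3, put $\bar b=\int\|b\|_2^2\,\mathrm dG$. The estimator $\hat F$ attains the minimax value (1.3) in scheme (I) if and only if $\tau\bar b=0$, and in scheme (II) if and only if $\bar b=0$. In scheme (II), for every $\Psi\in\mathcal P_\tau$,*

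$$\underline\Delta(\hat F,\Psi)-\overline\Delta(F^*,\Psi)\ge\iint\frac{\pi\,b^2}{1-\pi}\,\mathrm d\nu_0\,\mathrm dG,$$

*and the right side is positive unless $\bar b=0$.*

**Remark 2:** The condition $\bar b=0$ says that the event $\{f(\Xi_0)\le t\}$ is independent of $h(\Xi_0,u)$ for $G\otimes\nu$-almost all $(t,u)$. In other words, whether a flat boundary cuts a grain with given germ inside the window is independent of the event being estimated. The size bias that motivates the weights in (1.2) then vanishes at surface order.

## 6 Concluding Remarks and Examples

*Balls.* Let $\Xi_0$ be a ball with centre $o$ and random radius $\varrho_0$. Then $\pi$ and $b$ do not depend on $u$, and $\kappa^\circ=\mathsf E\varrho_0\,g^2(\Xi_0)$. In scheme (III) a cap determines its ball, so $\psi_0=g\,\mathbf 1\{|s|<\varrho_0\}$. It follows that $b_0(s)=-b(-s)$, and $AA^*$ is multiplication by $1-\pi(-s)$. Hence

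$$\kappa_\tau=-\kappa^\circ+\int_0^\infty\frac{\tau\,b^2(s)}{1+\tau(1-\pi(s))}\,\mathrm ds .$$

For Poisson germs the boundary loss of $\hat F_n$ thus turns into a gain of the same size.

*Parallel segments.* Let $\Xi_0$ be a segment starting at $o$ in a fixed direction $e$, and let $f$ be its length. Put

$$c=\int\langle e,u\rangle^+\,\nu(\mathrm du)=\int\langle e,u\rangle^-\,\nu(\mathrm du).$$

If $\langle e,u\rangle>0$ and $s=y\langle e,u\rangle$, then $\pi=F(y)$ and $b=F(y\wedge t)-F(y)F(t)$. For all other $u$ we have $b=0$. In scheme (III), a cut segment of visible length $y$ has $\psi_0=\mathsf E(g\mid f>y)$, whichever end is hidden.

Now let the length be standard exponential and take $G=F$. Lack of memory gives $AA^*b_0=b_0/2$ and $\|b_0\|_2^2=c\,t^2e^{-2t}/2$ in scheme (III). Elementary integration yields the following worst-case deficiencies over $\mathcal P_\tau$.

| Estimator | Deficiency in units of $c/36$ |
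|---|---|
| $\hat F_n$ | $7+\tau$ |
| optimal in (I) | $7+12\int_0^1\frac{\tau w^2(1-w)}{1+\tau w}\,\mathrm dw\in[7,9)$ |
| optimal in (II) | $3$ |
| optimal in (III) | $-1+\frac{8\tau}{3(2+\tau)}$ |

The worst-case deficiency of $\hat F_n$ grows without bound as more clustering is admitted, while the optimal one stays bounded even for the same data.

These are second-order effects. Their practical scale is the proportion of cut grains, which is $109/2085$, or about five per cent, for the specimen analysed in [8]. The estimator $F_n^*$ is designed to prove sharpness, and it need not be monotone in $t$.

Some questions remain open. For $\tau>0$ our least favourable processes have intensities tending to infinity. If the intensity is prescribed, Theorems 1 and 2 place the minimax value between $\int\kappa_0\,\mathrm dG$ and $\int\kappa_\tau\,\mathrm dG$. This determines it in scheme (II) and for $\tau=0$, but not in general. We have also not treated windows of changing shape, or the supremum loss that underlies the Kolmogorov-Smirnov test.

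## References

[1] A.J. Baddeley (1999): Spatial sampling and censoring, in: *Stochastic Geometry: Likelihood and Computation*, Chapman & Hall/CRC, Boca Raton, 37–78.

[2] A.J. Baddeley, R.D. Gill (1997): Kaplan-Meier estimators of distance distributions for spatial point processes, *Ann. Statist.* **25**, 263–292.

[3] D.J. Daley, D. Vere-Jones (1988): *An Introduction to the Theory of Point Processes*, Springer-Verlag, New York.

[4] D. Flimmel, Z. Pawlas, J.E. Yukich (2020): Limit theory for unbiased and consistent estimators of statistics of random tessellations, *J. Appl. Probab.* **57**, 679–702.

[5] R.D. Gill, B.Y. Levit (1995): Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli* **1**, 59–79.

[6] G.K. Golubev, B.Y. Levit (1996): On the second order minimax estimation of distribution functions, *Math. Methods Statist.* **5**, 1–31.

[7] L. Heinrich, S. Lück, V. Schmidt (2014): Asymptotic goodness-of-fit tests for the Palm mark distribution of stationary point processes with correlated marks, *Bernoulli* **20**, 1673–1697.

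[8] L. Heinrich, Z. Pawlas: Asymptotic properties of Horvitz-Thompson type empirical distribution functions in germ-grain models and their applications, preprint, Charles University, Prague (our numbering refers to this version). See also: Weak and strong convergence of empirical distribution functions from germ-grain processes, *Statistics* **42** (2008), 49–65.

[9] J.L. Hodges, E.L. Lehmann (1970): Deficiency, *Ann. Math. Statist.* **41**, 783–801.

[10] G.M. Laslett (1982): Censoring and edge effects in areal and line transect sampling of rock joint traces, *Math. Geol.* **14**, 125–140.

[11] R.E. Miles (1974): On the elimination of edge effects in planar sampling, in: *Stochastic Geometry* (E.F. Harding, D.G. Kendall, eds.), Wiley, London, 228–247.

[12] Z. Pawlas (2006): Estimation of the distribution function in germ-grain models, in: *Proceedings of Prague Stochastics 2006*, Matfyzpress, Prague.

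[13] B.D. Ripley (1988): *Statistical Inference for Spatial Processes*, Cambridge University Press, Cambridge.

[14] J.M. Robins, A. Rotnitzky, L.P. Zhao (1994): Estimation of regression coefficients when some regressors are not always observed, *J. Amer. Statist. Assoc.* **89**, 846–866.

[15] M.L. Stein (1993): Asymptotically optimal estimation for the reduced second moment measure of point processes, *Biometrika* **80**, 443–449.

[16] M.J. van der Laan (1996): Efficiency of the NPMLE in the line-segment problem, *Scand. J. Statist.* **23**, 527–550.

[17] E.W. van Zwet (2004): Laslett's line segment problem, *Bernoulli* **10**, 377–396.
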